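# A Characterization of Subadditive Mutual $f$-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyanskiy and Wu asked which convex functions $f$ make the mutual $f$-information $\widetilde I_f(X;Y)=D_f(p_{XY}\|p_Xp_Y)$ subadditive under conditionally independent observations. Abin and Gohari recently found a sufficient condition for smooth $f$. We give a necessary and sufficient condition on finite alphabets, with no smoothness assumption, and show that it is enough to test four input letters and binary observations. When $g(x)=x^2f''(x)$ is concave, we bound the failure of subadditivity by an explicit multiple of the Shannon information between the observations. This replaces the differential inequality of Abin and Gohari by a single, strictly weaker numerical inequality. When $g$ is operator concave, two uses of one binary channel decide subadditivity, which yields exact thresholds for Hellinger and Jensen–Shannon families. Finally, the multiples of the Jeffreys divergence are the only symmetric $f$-divergences with subadditive information.

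## I. Introduction

Many converse arguments bound the information in several observations by adding up the information in each one. It is natural to ask whether this step survives when relative entropy is replaced by another divergence. For a convex $f$ with $f(1)=0$, the $f$-divergence [1], [2] and the mutual $f$-information are
$$D_f(p\|q)=\sum_x q(x)f\Big(\frac{p(x)}{q(x)}\Big),\qquad \widetilde I_f(X;Y)=D_f(p_{XY}\|p_Xp_Y).$$
The inequality in question is
$$\widetilde I_f(X;YZ)\le \widetilde I_f(X;Y)+\widetilde I_f(X;Z)\qquad\text{for } Y\to X\to Z. \tag{1}$$
It holds for $x\log x$ and for the Jeffreys generator $(x-1)\log x$. Polyanskiy and Wu [3, Section 7.8] left open which other functions satisfy it.

### Subadditivity for general generators

The strongest earlier answer we know is due to Abin and Gohari [4, Theorem 1]. Let $f$ be convex and continuous on $[0,\infty)$ and four times continuously differentiable on $(0,\infty)$, and put $g(x)=x^2f''(x)$. They prove (1) when $g''<0$ and, for some $\eta>0$ and $\ell\in\mathbb R$,
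$$g(x)+\frac{2(g'(x)-\eta)^2}{-g''(x)}\le 2\eta+(x-1)\ell\qquad\text{for all }x>0. \tag{2}$$

Theorem 1 below characterizes all convex $f$ that satisfy (1) on finite alphabets. Such an $f$ is automatically continuously differentiable, and $f''(1)$ exists. The criterion is a family of pointwise inequalities in $f$, $f'$ and $f''(1)$, in which no distributions appear.

Theorem 2 gives a simple sufficient test. If $g$ is concave and $Y\to X\to Z$, then
$$\widetilde I_f(X;YZ)\le \widetilde I_f(X;Y)+\widetilde I_f(X;Z)+\big(g(1)-g'_-(e)-g'(\infty)\big)\,I(Y;Z). \tag{3}$$
Condition (2) makes the coefficient in (3) nonpositive, so this contains the theorem of [4]. It also produces bounded divergences with subadditive information, which (2) cannot do.

### Subadditivity for two classes of generators

If $g$ is operator concave, as it is in all four cases of [4, Example 1], the criterion becomes one explicit inequality in two variables (Theorem 3). We solve it for three families. Let
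$$j_r(x)=x\log x-(x+r)\log\frac{x+r}{1+r},\qquad r>0,$$
be the skew Jensen–Shannon generator, and let $\lambda\ge0$.

| Generator | Range allowed by (2) | Exact range for (1) |
|---|---|---|
| $x\log x+\lambda(\sqrt x-1)^2$ | $0<\lambda\le 2/3$ | $\lambda\le\lambda_{\rm H}\approx10.998$ |
| $x\log x+\lambda j_1(x)$ | $0<\lambda\le1$ | $\lambda\le\lambda_{\rm JS}\approx5.51$ |
| $j_r(x)$ | none | $r\ge r_*\approx4.63$ |

If $D_f$ is symmetric, (1) holds only for multiples of the Jeffreys divergence (Theorem 4).

### Related work and organization

Abin, Zinati, Gohari, Yassaee and Mojahedian [5] study a variational $f$-information, whose subadditivity reduces to that of the divergence over product distributions. They prove the latter for $D_f$ when $g$ is concave. We borrow their use of a rare binary input in Step 3 of Lemma 1. The operator concave family appears in their Example 3. Their Remark 4 reports a bound in the direction opposite to (3), for concave $g$. We do not treat variational information here.

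Cruz, Calmon and Yu [6] classify the $f$-divergences that tensorize exactly. They obtain quadratic behavior near $1$ from a doubling recursion, and Step 2 of Lemma 1 is an inequality version of that idea. Testing an information functional on rarely informative signals is familiar in economics; see, e.g., [7]. Our uses of support reduction and concave envelopes are standard.

Section II treats general generators, and Section III treats the two special classes. The proofs are in the Appendix.

### Notation

All alphabets are finite, logarithms are natural, and $I$ is Shannon information. The chain $Y\to X\to Z$ means $p_{XYZ}=p_Xp_{Y|X}p_{Z|X}$. A distribution is *positive* if it has full support. A *generator* is a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended by $f(0)=f(0+)\in(-\infty,\infty]$. We write $g'_-$ for the left derivative and $g'(\infty)=\lim_{x\to\infty}g(x)/x$. We also set
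$$f^\circ(x)=f(x)-xf'(x),\qquad L(c)=c\log c-c+1.$$

## II. Mutual $f$-Information

**Definition 1.** A generator $f$ is *subadditive* if (1) holds for every chain $Y\to X\to Z$. It is *regular* if it is continuously differentiable on $(0,\infty)$ and has a finite second derivative at $1$. For regular $f$ and $a,b,c>0$, let
$$\Phi_c(a,b)=cf\Big(\frac{ab}c\Big)-cf(a)-cf(b)-a(b-c)f'(a)-b(a-c)f'(b)+(c-1)f''(1). \tag{4}$$

**Theorem 1.** *For any generator $f$, the following are equivalent.*

*(i) $f$ is subadditive.*

*(ii) Inequality (1) holds for all positive chains with $|\mathcal X|\le4$ and $|\mathcal Y|=|\mathcal Z|=2$.*

*(iii) $f$ is regular, and for every $c>0$ there are $\lambda_c,\mu_c\in\mathbb R$ such that*
$$\Phi_c(a,b)\le\lambda_c(a+b-2)+\mu_c(ab-c)\qquad\text{for all }a,b>0. \tag{5}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Binary inputs do not suffice in (ii). For $f(x)=|x-1|$ and binary $X$,
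$$\widetilde I_f(X;Y)=2p_X(0)p_X(1)\,\|p_{Y|X=0}-p_{Y|X=1}\|_1,$$
so (1) follows from the triangle inequality. Yet this $f$ is not regular. We do not know whether three input letters suffice.

When $x^2f''(x)$ is concave, the next result avoids the search for multipliers.

**Theorem 2.** *Let $f$ be a twice continuously differentiable generator such that $g(x)=x^2f''(x)$ is concave. Then (3) holds for every chain $Y\to X\to Z$, with equality if $g$ is affine and the chain is positive. In particular, $f$ is subadditive if*
$$g(1)\le g'_-(e)+g'(\infty). \tag{6}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *If $g$ is concave and $g(1)\le2g'(\infty)$, then $f$ is subadditive. Every $f$ covered by [4, Theorem 1] meets these two conditions.*

*Proof.* See Appendix C. ∎

Thus $g(x)=\alpha x+s(x)$ gives a subadditive generator for every nonnegative concave $s$ and every $\alpha\ge s(1)$. By comparison, [4, Corollary 1] needs $s''<0$, concavity of $s+2(s')^2/(-s'')$, and $\alpha$ at least the value of this function at $1$.

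**Example 1.** For $\tau>0$, define $h_\tau$ by $x^2h_\tau''(x)=\min(x,\tau)$ and $h_\tau(1)=h_\tau'(1)=0$. For $\tau\ge1$, the generator $h_\tau$ is subadditive if and only if $\tau\ge e$. Hence the point $e$ in (6) cannot be replaced by a smaller one. The borderline generator is
$$h_e(x)=\begin{cases}x\log x-x+1,&x\le e,\\ 2x-e\log x+1-e,&x\ge e,\end{cases}$$
and its divergence is bounded. Appendix D gives the details.

## III. Operator Concave and Symmetric Generators

**Definition 2** (cf. [5, Example 3]). The class $\mathcal B$ consists of the generators with
$$x^2f''(x)=\alpha x+\beta+\int_{(0,\infty)}\frac{rx}{x+r}\,d\nu(r), \tag{7}$$
where $\alpha,\beta\ge0$ and $\nu$ is a nonnegative measure with $\int\frac r{1+r}\,d\nu<\infty$.

The right sides of (7) are the nonnegative operator concave functions on $(0,\infty)$. Only the formula itself is used below.

**Theorem 3.** *For $f\in\mathcal B$, the following are equivalent.*

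*(i) $f$ is subadditive.*

*(ii) Inequality (1) holds whenever $X,Y,Z$ are binary and $p_{Y|X}=p_{Z|X}$.*

*(iii) For all $0<x<1<y$, with $c=x+y-xy$,*
$$(y-1)\Phi_c(x,x)+(1-x)\Phi_c(y,y)\le0. \tag{8}$$

*Proof.* See Appendix E. ∎

**Example 2.** Let $\lambda\ge0$ and $r>0$.

1. The generator $x\log x+\lambda(\sqrt x-1)^2$ is subadditive if and only if $\lambda\le\lambda_{\rm H}$, where
$$\frac1{\lambda_{\rm H}}=\sup_{c>1}\frac{2\sqrt{c^2+3c}-2\sqrt c-(3c+1)/2}{L(c)}.$$
2. The generator $x\log x+\lambda j_1(x)$ is subadditive if and only if $\lambda\le\lambda_{\rm JS}$, where
$$\frac1{\lambda_{\rm JS}}=\sup_{c\ge3}\frac{c\log c-(1+c)\log(1+c)+\log4+(c-1)/2}{L(c)}.$$
3. The generator $j_r$ is subadditive if and only if $r\ge r_*$, where $r_*$ is the unique positive zero of
$$\sigma(r)=r\log\Big(1+\frac1r\Big)+\frac r{1+r}-\log(1+r).$$

Appendix F proves these statements. The decimals in the Introduction are numerical evaluations of the formulas and are not used in any proof.

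Our last result needs no assumption on the shape of $g$.

**Theorem 4.** *Let $f$ be a generator with $D_f(p\|q)=D_f(q\|p)$ for all positive $p,q$. Then $f$ is subadditive if and only if*
$$f(x)=\lambda(x-1)\log x+\mu(x-1)$$
*for some $\lambda\ge0$ and $\mu\in\mathbb R$.*

*Proof.* See Appendix G. ∎

**AI statement:** An AI model produced the results and the text. The proofs have not been refereed or machine-checked.

## Appendix

### A. Proof of Theorem 1

It suffices to prove (1), and likewise (3), for positive chains. To see this, first delete all letters of probability zero. If $f(0)=\infty$ and a channel has a zero entry, the right side is infinite. If $f(0)<\infty$, then $\widetilde I_f(X;Y)=\sum_yp(y)D_f(p_{X|y}\|p_X)$ is continuous in the channel, as are the other terms, and we can pass to a limit.

For a positive chain, let $\Delta_f$ be the left side of (1) minus the right side. Define the likelihood ratios
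$$A_y=\frac{p(y|X)}{p(y)},\qquad B_z=\frac{p(z|X)}{p(z)},\qquad c_{yz}=\mathbb E[A_yB_z]=\frac{p(y,z)}{p(y)p(z)}.$$
Then $\mathbb EA_y=\mathbb EB_z=1$, and
$$\widetilde I_f(X;Y)=\sum_yp(y)\,\mathbb Ef(A_y),\qquad \widetilde I_f(X;YZ)=\sum_{y,z}p(y)p(z)\,c_{yz}\,\mathbb Ef\Big(\frac{A_yB_z}{c_{yz}}\Big). \tag{9}$$
Adding a multiple of $x-1$ to $f$ changes neither quantity.

Let $A$ be a positive function of $X$ with mean one. For small $\epsilon>0$, the *rare channel* of $A$ is the binary-output channel with $p(1|x)=\epsilon A(x)/(1+\epsilon)$. Its outputs have probabilities $\epsilon/(1+\epsilon)$ and $1/(1+\epsilon)$. Their likelihood ratios are $A$ and
$$A^\epsilon=1-\epsilon(A-1).$$

**Lemma 1.** *Under (ii), $f$ is regular and $f'$ is locally Lipschitz.*

*Proof.* **Step 1: there is no corner at $1$.** After adding a multiple of $x-1$, we have $f(1+t)=k|t|+o(t)$ for some $k\ge0$. On $\mathcal X=\{0,1,2,3\}$ take
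$$p_X=(0.91,\,0.01,\,0.01,\,0.07),\qquad p_{Y|X}(1|\cdot)=(0.2,\,0.2,\,0.9,\,0.1).$$
Let $p_{Z|X}(\pm|x)=(1\pm\epsilon V(x))/2$, where $V=(0,100,-100,0)$. Then $Z$ is uniform and $\widetilde I_f(X;Z)=2k\epsilon+o(\epsilon)$.

We have $p_Y(1)=0.2$, so $A_y(0)=A_y(1)=1$ for both $y$. Also $c_{y\pm}=1\pm\epsilon d_y$, with $d_1=-3.5$ and $d_0=0.875$. By (9),
$$\widetilde I_f(X;YZ)-\widetilde I_f(X;Y)=\sum_{x,y}p(x)p(y)\Big[\sum_z\frac{c_{yz}}2f\Big(\frac{A_y(x)B_z(x)}{c_{yz}}\Big)-f(A_y(x))\Big].$$
Each bracket is nonnegative by Jensen's inequality. For $x\in\{0,1\}$ it equals $k\epsilon|V(x)-d_y|+o(\epsilon)$. These two letters contribute $(0.91\cdot1.4+1)k\epsilon+o(\epsilon)$. Thus (1) gives $2.274k\le2k$, and $k=0$. From now on $f\ge0$ and $f(1+t)=o(t)$.

**Step 2: growth near $1$ is at most quadratic.** Put $m(t)=\frac12[f(1+t)+f(1-t)]$ and
$$K(u,v)=(1+uv)\,m\Big(\frac{u+v}{1+uv}\Big)-m(u)-m(v).$$
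Let $X$ be uniform on $\{\pm1\}$. Use the rare channel of $1-X/2$, with $\epsilon=2t$, for both observations. By (9), inequality (1) reads
$$4t^2K(-\tfrac12,-\tfrac12)+4tK(-\tfrac12,t)+K(t,t)\le0.$$
Convex functions are locally Lipschitz, and $K(-\frac12,0)=0$. Hence $K(-\frac12,t)=O(t)$ and $K(t,t)=m(2t)-2m(t)+O(t^2)$. So there is a constant $C$ such that, for small $t>0$,
$$\frac{m(t)}t-\frac{m(t/2)}{t/2}\le Ct.$$
Sum this over $t,t/2,t/4,\dots$ and use $m(t)=o(t)$. This gives $m(t)\le2Ct^2$. Therefore
$$\kappa:=\liminf_{t\downarrow0}\frac{2m(t)}{t^2}<\infty.$$

**Step 3: a bound at every point.** Let $X$ be binary with $p_X(1)=\delta$, and fix positive channels. Since $f(1+t)=o(t)$, as $\delta\to0$ we have
$$\widetilde I_f(X;Y)=\delta D_f(p_{Y|X=1}\|p_{Y|X=0})+o(\delta),$$
and similarly for $Z$ and $YZ$. So (ii) implies $\mathbb Ef(UV)\le\mathbb Ef(U)+\mathbb Ef(V)$ for independent positive mean-one variables $U,V$ with at most two values each. Taking $V=1\pm t$ with equal probabilities gives
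$$\mathbb E\big[f(U+tU)+f(U-tU)-2f(U)\big]\le2m(t),\qquad0<t<1. \tag{10}$$
The bracket is nonnegative. For any $x>0$, we can choose $U$ with $\Pr(U=x)$ arbitrarily close to $\min(1,1/x)$. Hence
$$f(x+tx)+f(x-tx)-2f(x)\le2\max(1,x)\,m(t).$$
Divide by $t^2$, and let $t\to0$ along a sequence attaining $\kappa$. The left side tends to $x^2f''$ in the sense of distributions. So the nonnegative measure $f''$ has a density bounded by $\kappa\max(1,x)/x^2$. In particular, $f'$ exists everywhere and is locally Lipschitz.

**Step 4: $f''(1)$ exists.** By Step 3, for almost every $s$ near $0$,
$$f''(1+s)=\kappa\frac{\max(1,1+s)}{(1+s)^2}-\zeta(s),\qquad\text{with }\zeta(s)\ge0.$$
Taylor's formula gives
$$2m(t)=\int_{-t}^t(t-|s|)f''(1+s)\,ds\le\kappa t^2+O(t^3)-\frac t2\int_{-t/2}^{t/2}\zeta(s)\,ds.$$
The definition of $\kappa$ gives $2m(t)\ge\kappa t^2-o(t^2)$. So the last integral is $o(t)$. Integrating $f''$ once now yields $f'(1+s)=\kappa s+o(s)$. ∎

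A *test pair* $(A,B)$ consists of two positive, finitely valued random variables with mean one. For regular $f$, set
$$\Gamma_f(A,B)=\mathbb E\,\Phi_c(A,B),\qquad\text{where }c=\mathbb E[AB].$$
Let $\psi_f(c)$ be the supremum of $\Gamma_f$ over test pairs with $\mathbb E[AB]=c$. The functional $\Gamma_f$ is linear in $f$. It vanishes for $f(x)=x-1$, since then $\Phi_c(a,b)=c-ab$.

**Lemma 2.** *Let $f$ be regular. Every positive chain satisfies*
$$\Delta_f=\sum_{y,z}p(y)p(z)\,\Gamma_f(A_y,B_z). \tag{11}$$
*If $X=(A,B)$ is a test pair and $Y,Z$ are the outputs of the rare channels of $A,B$, then*
$$\Delta_f=\epsilon^2\,\Gamma_f(A,B)+o(\epsilon^2). \tag{12}$$

*Proof.* We have $\sum_zp(z)B_z=\sum_zp(z)c_{yz}=1$, and similarly for sums over $y$. Average (4) as in (11). The first three terms give $\Delta_f$ by (9), and each of the last three gives zero. This proves (11).

For the rare channels, (11) becomes
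$$(1+\epsilon)^2\Delta_f=\epsilon^2\Gamma_f(A,B)+\epsilon\Gamma_f(A,B^\epsilon)+\epsilon\Gamma_f(A^\epsilon,B)+\Gamma_f(A^\epsilon,B^\epsilon).$$
Normalize $f'(1)=0$ and write $\kappa=f''(1)$.

Suppose that $a$ is fixed and $b,c=1+O(\epsilon)$. Differentiability at $a$ gives $cf(ab/c)-cf(a)-a(b-c)f'(a)=o(\epsilon)$. Also $f(b)=O(\epsilon^2)$. Hence
$$\Phi_c(a,b)=\kappa\big[c-1-(a-1)(b-1)\big]+o(\epsilon).$$
The bracket has mean zero under every test pair. Therefore
$$\Gamma_f(A,B^\epsilon)=o(\epsilon), \tag{13}$$
and by symmetry $\Gamma_f(A^\epsilon,B)=o(\epsilon)$.

For the last term, $u=a-1$ and $v=b-1$ are $O(\epsilon)$, and $c-1=O(\epsilon^2)$. Then
$$\Phi_c(a,b)=\tfrac\kappa2\big[(u+v)^2-u^2-v^2\big]-2\kappa uv+\kappa(c-1)+o(\epsilon^2)=\kappa(c-1-uv)+o(\epsilon^2).$$
Its mean is $o(\epsilon^2)$, which proves (12). ∎

We now prove the theorem. Clearly (i) implies (ii). Under (iii), taking expectations in (5) gives $\Gamma_f\le0$ for all test pairs, and (11) gives (i).

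Assume (ii). By Lemma 1, $f$ is regular. By (12), $\Gamma_f(A,B)\le0$ whenever the pair $(A,B)$ takes at most four values.

Given an arbitrary test pair, keep its possible values and $c$ fixed. Maximize $\mathbb E\Phi_c$ over the weights, subject to total mass one, $\mathbb EA=\mathbb EB=1$ and $\mathbb E[AB]=c$. This linear program has four equality constraints, so some maximizer has at most four nonzero weights. Thus $\psi_f(c)\le0$ for all $c$.

Fix $c$. For $s,t>0$, let $\widehat\Phi(s,t)$ be the supremum of $\mathbb E\Phi_c(A,B)$ over positive, finitely valued $A,B$ with $\mathbb E[A+B]=s$ and $\mathbb E[AB]=t$. Such variables exist: use constants if $4t\le s^2$, and $A=B$ otherwise. Mixing distributions shows that $\widehat\Phi$ is concave.

At $(s,t)=(2,c)$, swapping $A$ and $B$ with probability $1/2$ produces a test pair with the same value of $\mathbb E\Phi_c$. Hence $\widehat\Phi(2,c)\le0$. By concavity, $\widehat\Phi$ is then finite on the whole open quadrant. So it has a supergradient $(\lambda_c,\mu_c)$ at $(2,c)$, and
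$$\Phi_c(a,b)\le\widehat\Phi(a+b,ab)\le\lambda_c(a+b-2)+\mu_c(ab-c).$$
This is (iii). ∎

We record three facts for later use. First, the proof shows that for regular $f$,
$$f\text{ is subadditive}\iff\psi_f(c)\le0\text{ for all }c>0. \tag{14}$$
Second, (4) can be written as
$$\Phi_c(a,b)=cf\Big(\frac{ab}c\Big)-ab\,[f'(a)+f'(b)]-c\,[f^\circ(a)+f^\circ(b)]+(c-1)f''(1). \tag{15}$$
Third, let $f_+(x)=x\log x-x+1$ and $f_-(x)=x-1-\log x$. Their kernels $\Phi_c$ are $c(a+b)-ab(1+\log c)-1$ and $a+b-ab-1+c\log c$, respectively. Hence
$$\Gamma_{f_+}(A,B)=-L(c),\qquad\Gamma_{f_-}(A,B)=L(c). \tag{16}$$

### B. Proof of Theorem 2

Write $\Psi_c^f=\Phi_c-(c-1)f''(1)$.

**Lemma 3.** *If $g$ is concave, then*
$$\Psi_c^f(a,b)\le-cf(c)-cf'(c)(a+b-2c)-[f'(c)+cf''(c)](a-c)(b-c). \tag{17}$$
*Consequently,*
$$\psi_f(c)\le c\int_1^c\frac{x-1}{x^2}\,g(x)\,dx-(c-1)\big(g(c)-g(1)\big). \tag{18}$$
*Both are equalities when $g$ is affine.*

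*Proof.* Fix $a$ and $c$. Taylor's formula for $x\mapsto cf(xb/c)$ at $x=c$ gives
$$N(b):=cf\Big(\frac{ab}c\Big)-cf(b)-(a-c)bf'(b)=\int_c^a(a-x)\frac c{x^2}\,g\Big(\frac{xb}c\Big)dx.$$
The integral has nonnegative weights whether $a\ge c$ or $a<c$. So $N$ is concave, and it is affine when $g$ is affine. The tangent inequality $N(b)\le N(c)+N'(c)(b-c)$ rearranges to (17).

For a test pair, $\mathbb E[A+B-2c]=2(1-c)$ and $\mathbb E[(A-c)(B-c)]=c(c-1)$. So (17) gives
$$\Gamma_f\le c\,[(c-1)f'(c)-f(c)]-(c-1)\big(g(c)-g(1)\big).$$
The square bracket equals $\int_1^c(x-1)f''(x)\,dx$, which proves (18). ∎

**Lemma 4.** *For every $c>0$, the functions $h_\tau$ of Example 1 satisfy*
$$\psi_{h_\tau}(c)\le\begin{cases}\min(1,\tau)\,L(c),&\tau<e,\\0,&\tau\ge e.\end{cases}$$

*Proof.* We use the identity $c\int_1^c(x-1)x^{-2}dx=L(c)\ge0$.

If $\tau\le1$, then $g\le\tau$ and $g$ is nondecreasing. So (18) is at most $\tau L(c)$.

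If $\tau>1$ and $c\le\tau$, then $g(x)=x$ between $1$ and $c$. So (18) equals $-L(c)\le0$.

It remains to treat $1<\tau<c$. Here (18) gives
$$\psi_{h_\tau}(c)\le\tau L(c)-(\tau-1)(c-1). \tag{19}$$
We need a second bound. Fix $a,b$ and put $R(c)=\Psi_c^{h_\tau}(a,b)-\Psi_c^{f_+}(a,b)$. The functions $h_\tau$ and $f_+$ agree at $\tau$, together with their first two derivatives. Since (17) is an equality for $f_+$, we get $R(\tau)\le0$.

Because $(f^\circ)'(x)=-g(x)/x$, the function $d=h_\tau^\circ-f_+^\circ$ satisfies
$$d(x)=\int_0^x(1-\tau/y)_+\,dy\in[0,x].$$
Differentiating (15) in $c$ gives
$$R'(c)=d(ab/c)-d(a)-d(b)\le ab/c.$$
Thus $R(c)\le ab\log(c/\tau)$ for $c\ge\tau$. Taking expectations and using (16),
$$\psi_{h_\tau}(c)\le-L(c)+c\log(c/\tau)=c-1-c\log\tau. \tag{20}$$

For $\tau\ge e$, the right side of (20) is negative. For $1<\tau<e$, the bound $\psi_{h_\tau}(c)\le L(c)$ follows from (19) when $L(c)\le c-1$, and from (20) otherwise. ∎

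A nonnegative concave function on $(0,\infty)$ has the representation
$$g(x)=\alpha x+\beta+\int_{(0,\infty)}\min(x,\tau)\,d\rho(\tau).$$
Here $\alpha=g'(\infty)$, $\beta=g(0+)$, and $\rho$ is the nonnegative measure $-g''$. In particular, $g'_-(e)=\alpha+\rho([e,\infty))$.

Normalize $f'(1)=0$. By Tonelli's theorem, $f=\alpha f_++\beta f_-+\int h_\tau\,d\rho$, and the same decomposition holds for $f'$ and $f''$. So (16) and Lemma 4 give
$$\Gamma_f(A,B)\le\Big(\beta-\alpha+\int_{(0,e)}\min(1,\tau)\,d\rho\Big)L(c)=\big(g(1)-g'_-(e)-g'(\infty)\big)L(c).$$
This is an equality if $\rho=0$. Finally, $\sum_{y,z}p(y)p(z)L(c_{yz})=I(Y;Z)$, so (11) yields (3). ∎

### C. Proof of Corollary 1

Concavity gives $g'_-(e)\ge g'(\infty)$, so the first claim follows from (6).

Now assume $g''<0$ and (2). Since $g\ge0$, the derivative $g'$ decreases to a limit $g'(\infty)\ge0$. Suppose this limit differs from $\eta$. Then (2) gives $-g''(x)\ge\delta/x$ for some $\delta>0$ and all large $x$. This forces $g'\to-\infty$, a contradiction. Hence $\eta=g'(\infty)$, and (2) at $x=1$ gives $g(1)\le2g'(\infty)$. ∎

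This argument also explains the middle column of the table. Condition (2) forces $g(x)\ge\eta x$, so $f'(\infty)=\infty$. This excludes all bounded divergences, including that of $j_r$. In the first two rows $\eta=1$, and (2) at $x=1$ reads $3\lambda/2\le1$ and $\lambda\le1$, respectively. These ranges are attained in [4].

### D. Details of Example 1

For $0<x<1<y$, let $W_{x,y}$ be the mean-one variable with values $x$ and $y$. Then
$$\Pr(W_{x,y}=y)=\frac{1-x}{y-x},\qquad\mathbb EW_{x,y}^2=x+y-xy. \tag{21}$$

Let $f$ be regular, with $f'(1)=0$ and $f'(\infty)<\infty$. Fix $c>1$, put $x=1-(c-1)/(y-1)$, and let $y\to\infty$. The second moment stays equal to $c$, and the mass at $y$ is asymptotic to $(c-1)/y^2$. By (15), $\Phi_c(y,y)/y^2\to-f'(\infty)$. Evaluating $\Gamma_f(W_{x,y},W_{x,y})$ in the limit gives
$$\psi_f(c)\ge cf(1/c)+(c-1)\big(f''(1)-f'(\infty)\big). \tag{22}$$

For $\tau\ge1$ we have $h_\tau'(\infty)=1+\log\tau$. So (22) becomes
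$$\psi_{h_\tau}(c)\ge(c-1)(1-\log\tau)-\log c.$$
If $\tau<e$, this is positive for large $c$, and $h_\tau$ is not subadditive. If $\tau\ge e$, then (6) holds.

If $e$ in (6) were replaced by some $x_0<e$, the condition would wrongly admit $h_\tau$ for $\max(1,x_0)<\tau<e$. Finally, $D_{h_e}\le h_e(0)+h_e'(\infty)=3$.

### E. Proof of Theorem 3

We have $j_r(1)=j_r'(1)=0$ and $x^2j_r''(x)=rx/(x+r)$. Up to a multiple of $x-1$, therefore,
$$f=\alpha f_++\beta f_-+\int j_r\,d\nu(r).$$
On compact subsets of $(0,\infty)$, the function $j_r$ and each of its derivatives are $O(r/(1+r))$. So $f$ is smooth, and we may differentiate under the integral.

Substitute $j_r'(x)=\log\frac{(1+r)x}{x+r}$ and $j_r^\circ(x)=-r\log\frac{x+r}{1+r}$ in (15). The kernel of $j_r$ is then $H_r(a+b,ab)$, where
$$H_r(s,t)=-t\log c+(t+rc)\log\frac{c\,(t+rs+r^2)}{(1+r)(t+rc)}+\frac{r(c-1)}{1+r}. \tag{23}$$
Since $(u,v)\mapsto u\log(v/u)$ is concave, $H_r$ is concave on the whole quadrant $s,t>0$.

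**Lemma 5.** *Let $f\in\mathcal B$ and $c>1$. Then $\psi_f(c)$ is the supremum of $\Gamma_f(W,W)$ over positive two-valued $W$ with $\mathbb EW=1$ and $\mathbb EW^2=c$.*

*Proof.* If $\nu=0$, then $\Gamma_f$ depends only on $c$. So assume $\nu\ne0$.

**Reduction to $A=B$.** Take a test pair with $\mathbb E[AB]=c$. Let $V=(A+B,AB)$ and $P=\mathbb EV=(2,c)$. The point $P$ satisfies $s^2<4t$, while every value of $V$ satisfies $s^2\ge4t$. So there is a function $\theta\in(0,1]$ of $V$ such that
$$V':=P+\theta(V-P)=(2W,W^2)$$
for some $W>0$.

Let $M=\mathbb E[1/\theta]\ge1$. Let $\mathbb E'$ denote expectation after reweighting by $1/(M\theta)$. Then $\mathbb E'V'=P$, so $W$ has the required moments. Concavity gives
$$\mathbb E'H_r(V')-H_r(P)\ge\frac{\mathbb EH_r(V)-H_r(P)}M\ge\mathbb EH_r(V)-H_r(P).$$
The second step uses $\mathbb EH_r(V)\le H_r(P)$. The law of $W$ does not depend on $r$. Integrating in $r$ and using (16), we obtain $\Gamma_f(A,B)\le\Gamma_f(W,W)$.

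**Reduction to two values.** Put $\phi(w)=\Phi_c(w,w)$. Up to a quadratic polynomial, $H_r(2w,w^2)$ equals
$$\omega_r(w)=(w^2+rc)\log\frac{(w+r)^2}{w^2+rc}.$$
Differentiating three times gives
$$\begin{aligned}\omega_r'''(w)&=4\left[\frac{w^2+rc}{(w+r)^3}+\frac{3r}{(w+r)^2}-\frac{w(w^2+3rc)}{(w^2+rc)^2}\right]\\&=\frac{4r^2(c-w)\big[r(c-w)^2+3c(w+r)^2\big]}{(w+r)^3(w^2+rc)^2}.\end{aligned} \tag{24}$$
Hence $\phi''$ is strictly increasing on $(0,c]$ and strictly decreasing on $[c,\infty)$.

Suppose $W$ has at least three values, all in a compact interval $J\subset(0,\infty)$. Then $(1,c)$ is interior to the convex hull of $\{(w,w^2):w\in J\}$. The convex hull of $\{(w,w^2,\phi(w)):w\in J\}$ is compact, so it has a highest point above $(1,c)$, with a nonvertical upper supporting plane. This gives a polynomial $q\ge\phi$ on $J$ of degree at most two. It also gives a maximizer of $\mathbb E\phi$, among laws on $J$ with moments $(1,c)$, that is supported on $\{\phi=q\}$.

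Suppose this set contains points $z_1<z_2<z_3$. Then $\phi-q$ has local minimizers $m_1\in(z_1,z_2)$ and $m_2\in(z_2,z_3)$, and a local maximum at $z_2$. As $q''$ is constant,
$$\phi''(z_2)\le\min\{\phi''(m_1),\phi''(m_2)\}.$$
This contradicts the shape of $\phi''$. So the maximizer has at most two values, and exactly two because $c>1$. ∎

We now prove the theorem. Clearly (i) implies (ii). By (21), condition (8) says that $\Gamma_f(W_{x,y},W_{x,y})\le0$. So (12), applied with $A=B=W_{x,y}$, shows that (ii) implies (iii).

Assume (iii). Lemma 5 gives $\psi_f(c)\le0$ for $c>1$. By (14), it remains to treat $c\le1$.

For every $c>0$, Jensen's inequality gives
$$\psi_{j_r}(c)\le\chi_r(c):=H_r(2,c)=-c\log c+(1+r)c\log\frac{c+2r+r^2}{(1+r)^2}+\frac{r(c-1)}{1+r}.$$
Differentiating $\chi_r(c)/c$ shows that
$$\chi_r(c)=c\int_1^c\frac{z-1}{z^2}\,\xi_r(z)\,dz,\qquad\xi_r(z)=\frac r{1+r}\cdot\frac{(1+r)z-r(2+r)}{z+r(2+r)}. \tag{25}$$
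The function $\xi_r$ is increasing, and $|\xi_r(z)|\le\frac r{1+r}\max(1,z)$. Thus $\xi=\beta-\alpha+\int\xi_r\,d\nu$ is continuous and nondecreasing, and
$$\psi_f(c)\le\chi(c):=c\int_1^c\frac{z-1}{z^2}\,\xi(z)\,dz.$$
If $\xi(1)\le0$, then $\chi\le0$ on $(0,1]$ and the proof is complete.

To show that $\xi(1)\le0$, let $X$ be uniform on $\{\pm1\}$ and put $\gamma(u,v)=\Gamma_f(1+uX,1+vX)$. This function is smooth near the origin. By (13) and symmetry, $\gamma$ and its normal derivative vanish on both axes. Taylor's formula in each variable gives $\gamma(u,v)=u^2v^2\gamma_0(u,v)$ with $\gamma_0$ continuous.

For $v=-u$, both $A+B$ and $AB$ are constant, so Jensen's inequality is tight. Hence
$$\gamma(u,-u)=\chi(1-u^2)=\tfrac12\xi(1)u^4+o(u^4),$$
and $\gamma_0(0,0)=\xi(1)/2$. On the other hand, (iii) gives $\gamma(u,u)\le0$, so $\gamma_0(0,0)\le0$. ∎

### F. Details of Example 2

All three families lie in $\mathcal B$. For the first, use $\sqrt x=\frac1\pi\int_0^\infty\frac x{x+r}r^{-1/2}dr$. By (14) and Theorem 3, we need only decide whether $\psi(c)\le0$ for all $c>1$. Also, (16) gives
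$$\psi_{x\log x+\lambda f}=\lambda\psi_f-L. \tag{26}$$

**First case.** For $f(x)=(\sqrt x-1)^2$, with $\mathbb EW=1$ and $\mathbb EW^2=c$, formula (15) gives
$$\Gamma_f(W,W)=2\,\mathbb E\big[\sqrt W(W+c)\big]-2\sqrt c-\frac{3c+1}2.$$
By the Cauchy–Schwarz inequality, the expectation is at most $\sqrt{c^2+3c}$.

The polynomial $w^2-(c^2+c)w+c^2$ has roots $0<x<1<y$. For these roots, $W=W_{x,y}$ has second moment $c$ and satisfies $(W+c)^2=(c^2+3c)W$. So the bound is attained. Lemma 5 now gives
$$\psi_f(c)=2\sqrt{c^2+3c}-2\sqrt c-\frac{3c+1}2,$$
and (26) gives $\lambda_{\rm H}$.

**A formula for $j_r$.** Let $c\ge2+r$. We have
$$\omega_r'(w)=2w\log\frac{(w+r)^2}{w^2+rc}+\frac{2r(c-w)}{w+r},$$
which tends to $2r$ as $w\to\infty$. By (24), $\omega_r'$ is strictly convex on $(0,c]$ and strictly concave on $[c,\infty)$. Since its limit is finite, $\omega_r'$ decreases on an initial interval, possibly empty, and then increases strictly toward $2r$.

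Put $z=(1+rc)/(1+r)^2\ge1$. Then
$$\omega_r'(1)=2[(1+r)z-1-\log z]\ge2r.$$
So $1$ lies in the decreasing part. Therefore $\omega_r'\ge\omega_r'(1)$ to the left of $1$, and $\omega_r'\le\omega_r'(1)$ to the right. Thus $\omega_r$ lies below its tangent at $1$, and $\mathbb E\omega_r(W)\le\omega_r(1)$.

Lemma 5 and (23) now give the upper bound in
$$\psi_{j_r}(c)=rc\log c-(1+r)c\log(1+r)+(1+rc)\log\frac{(1+r)^2}{1+rc}+\frac{r(c-1)}{1+r},\quad c\ge2+r. \tag{27}$$
The matching lower bound is (22), with $j_r'(\infty)=\log(1+r)$. At $c=2+r$, formula (27) equals $\chi_r(2+r)$.

**Second case.** By (25), $\chi_1(c)/L(c)$ is an average of the increasing function $\xi_1$ over $[1,c]$, with weight $(z-1)/z^2$. So it increases with $c$. For $1<c\le3$, it follows that
$$\frac{\psi_{j_1}(c)}{L(c)}\le\frac{\chi_1(3)}{L(3)}=\frac{\psi_{j_1}(3)}{L(3)}.$$
The supremum of $\psi_{j_1}/L$ can therefore be taken over $c\ge3$. Equations (26) and (27) give $\lambda_{\rm JS}$.

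**Third case.** For $c\ge2+r$, formula (27) gives
$$\frac d{dc}\frac{\psi_{j_r}(c)}c=\frac1{c^2}\Big[\log\frac{1+rc}{(1+r)^2}+\frac r{1+r}\Big]>0,\qquad\lim_{c\to\infty}\frac{\psi_{j_r}(c)}c=\sigma(r).$$
So $\sigma(r)\le0$ is necessary, and it implies $\psi_{j_r}\le0$ on $[2+r,\infty)$.

Assume $\sigma(r)\le0$. By (25), the derivative of $\chi_r(c)/c$ can change sign on $[1,2+r]$ only from negative to positive. So the maximum of $\chi_r(c)/c$ there is at an endpoint. Both endpoint values are nonpositive. Hence $\psi_{j_r}\le0$ on this interval too, and $j_r$ is subadditive.

Finally, with $\theta=1/(1+r)$,
$$\sigma'(r)=-\log(1-\theta)-2\theta+\theta^2.$$
As a function of $\theta$, this is strictly convex, vanishes at $0$ with slope $-1$, and tends to $\infty$ at $1$. So $\sigma$ first increases and then decreases. Since $\sigma(0+)=0$ and $\sigma(\infty)=-\infty$, it has exactly one positive zero $r_*$, and $\sigma(r)\le0$ exactly when $r\ge r_*$.

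### G. Proof of Theorem 4

Let $J(x)=(x-1)\log x=f_+(x)+f_-(x)$. By (16), $\Gamma_J=0$. This recovers the known additivity of $\widetilde I_J$ and proves sufficiency.

Conversely, let $f$ be subadditive with $D_f$ symmetric. By Lemma 1, we may normalize $f'(1)=0$ and put $\kappa=f''(1)$. The function $f(x)-xf(1/x)$ has mean zero under every $W_{x,y}$, so it is a multiple of $x-1$. Its derivative at $1$ is zero. Hence $f(x)=xf(1/x)$, and $g(x)=xg(1/x)$ almost everywhere.

In (10), let $U$ take the values $x$ and $1/x$ with probabilities $1/(1+x)$ and $x/(1+x)$. Divide by $t^2$ and let $t\to0$. For almost every $x$, this gives
$$\frac{2g(x)}{1+x}\le\kappa.$$

Set $h=\frac\kappa2J-f$. Since $x^2J''(x)=1+x$, almost everywhere
$$0\le x^2h''(x)\le\tfrac\kappa2(1+x).$$
Moreover $h(x)=xh(1/x)$ and $h(1)=h'(1)=h''(1)=0$. By (14), $\Gamma_h=-\Gamma_f\ge0$. We show that $h=0$.

For $y=e^s\ge1$, put $\varphi(s)=h(1/y)=h(y)/y$. Then
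$$h'(y)=\varphi(s)+\varphi'(s),\qquad\varphi'(s)=-\frac{h^\circ(y)}y=\frac1y\int_1^yzh''(z)\,dz\in[0,\kappa].$$
So $\varphi$ is Lipschitz. Choose $T_n\to\infty$ such that $\varphi(T_n)/T_n$ converges to some $\theta\ge0$.

Fix $x\in(0,1)$. Let $W=W_{x,y}$, $c=\mathbb EW^2$ and $\pi=\Pr(W=y)$. As $s\to\infty$, (21) gives
$$\pi y=1-x+O(1/y),\qquad\frac cy=1-x+O(1/y),\qquad\frac{\pi y^2}c=1+O(1/y).$$
Since $\varphi$ is Lipschitz, it follows that
$$\begin{aligned}\mathbb E\,h(W^2/c)&=\varphi\Big(s+\log\frac{1-x}{x^2}\Big)+\varphi\big(s-\log(1-x)\big)+o(1),\\ c^{-1}\,\mathbb E[W^2h'(W)]&=\varphi(s)+\varphi'(s)+o(1),\\ \mathbb E\,h^\circ(W)&=h^\circ(x)-(1-x)\varphi'(s)+o(1).\end{aligned}$$
By (15), the inequality $\Gamma_h(W,W)/c\ge0$ becomes
$$2h^\circ(x)\le\varphi\Big(s+\log\frac{1-x}{x^2}\Big)+\varphi\big(s-\log(1-x)\big)-2\varphi(s)-2x\varphi'(s)+o(1).$$

Average this over $s\in[s_0,T_n]$, where $s_0$ is large and fixed. For each fixed $b$,
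$$\frac1{T_n}\int_{s_0}^{T_n}[\varphi(s+b)-\varphi(s)]\,ds=\frac1{T_n}\int_{T_n}^{T_n+b}\varphi(s)\,ds+o(1)\longrightarrow b\theta.$$
The average of $\varphi'$ tends to $\theta$. We conclude that, for all $0<x<1$,
$$0\le\int_x^1zh''(z)\,dz=h^\circ(x)\le-\theta\,(x+\log x).$$
Taking $x$ near $1$ forces $\theta=0$. Then $h''=0$ almost everywhere on $(0,1)$. Since $h'$ is locally Lipschitz, $h=0$ on $(0,1]$. By symmetry $h=0$ everywhere, so $f=\frac\kappa2J$. ∎
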